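\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Y}{\tilde{\mathcal{Y}}}
\newcommand{\E}{\mathbb{E}}

\title{A One-Parameter Proof of Exponential Consistency\\ for Median Consensus Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study gives a short proof of the theorem of Tomo and Yoneoka that median consensus embedding (MCE) is consistent at an exponential rate.
We use a single number $t$ both as the radius of a ball and as the parameter in the exponential Markov inequality.
Moving the estimator to the center of the ball then has a cost of order $t^2$, while the suboptimality of the center gives a gain of order $t$.
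A finite subcover finishes the proof.
No large deviation theorem, concentration inequality, or uniform estimate of the objective function is invoked.
The bound holds for every sample size and requires no moment assumption.
The argument is a streamlined form of the classical method of Wald and Chernoff.
\end{abstract}

\section{Introduction}

Nonlinear dimensionality reduction algorithms can return different pictures of one dataset when they are started from different random points.
To stabilize the output, \citet{tomo2025} introduced median consensus embedding (MCE), which is the geometric median of $m$ runs in a compact metric space of embeddings.
Their main theorem states that the probability of missing the population median by a given distance is exponentially small in $m$.
Its proof combines a covering lemma with Cram\'er's theorem.

Results of this type have a long history.
\citet{wald1949} proved consistency of maximum likelihood estimators by excluding wrong parameters one neighborhood at a time, and \citet{sverdrup1981} proved a strong law for centers of distributions on compact metric spaces.
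Exponential bounds are available for stochastic programs~\citep{kaniovski1995,shapiro2008}, minimum contrast estimators~\citep{golubev2009}, and Fr\'echet means~\citep{evans2020,jaffe2024}.
The usual proofs have two stages: they first control the error of approximating the objective function, and then estimate a tail probability.

In this study, we merge the two stages into one inequality.
Our contributions are the following.
\begin{enumerate}
    \item We prove the theorem for an arbitrary compact metric, using only the triangle inequality, Markov's inequality, a first-order expansion, and a finite subcover.
    \item We obtain the bound for all $m\geq 1$ and all choices of the sample median, without the moment assumption of the original statement.
    \item We show by an example that compactness, which is part of the original setting, cannot be omitted.
\end{enumerate}

Section~\ref{sec:prelim} fixes the setting and reviews the known proofs.
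Section~\ref{sec:method} explains the argument and states the results, and Section~\ref{sec:discussion} compares it with its predecessors.
Appendix~\ref{app:main} contains the entire proof of the theorem, and Appendix~\ref{app:compact} contains the example.

\section{Preliminaries and Related Works}
\label{sec:prelim}

We begin with notation and then describe four existing routes to the theorem.

\subsection{Problem Setup}

Let $(\Y,d)$ be a compact metric space.
In \citet[Sections 3.1 and 3.2]{tomo2025}, $\Y$ consists of the centered and normalized configurations of $n$ points in $\mathbb{R}^p$, modulo orthogonal transformations.
We use no property of this space other than compactness.

Let $y_1,\ldots,y_m$ be independent and identically distributed with Borel probability law $\mu$ on $\Y$.
Define
\begin{align*}
    F(y) := \E[d(y_1,y)],
    \qquad
    F_m(y) := \frac{1}{m}\sum_{i=1}^m d(y_i,y).
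\end{align*}
The true embedding $y^*$ is a minimizer of $F$, and the MCE $\hat y$ is any minimizer of $F_m$.
If $\hat y$ is not selected measurably, our bounds hold for outer probability.
As in the original paper, we write
\begin{align*}
    Z_y(x) := d(x,y^*)-d(x,y),
    \qquad
    M_y(\lambda) := \E[\exp(\lambda Z_y(y_1))].
\end{align*}
The triangle inequality gives $|Z_y|\leq d(y,y^*)$, so $M_y$ is finite everywhere.
For $\epsilon>0$, let
\begin{align*}
    A_\epsilon := \{y\in\Y : d(y,y^*)\geq\epsilon\}.
\end{align*}
This set is closed and therefore compact.

\subsection{Existing Proof Approaches}
\label{sec:existing}

\paragraph{Covering lemma and Cram\'er's theorem.}
\citet{tomo2025} seek finitely many points $y^{(j)}\in A_\epsilon$ such that $\hat y\in A_\epsilon$ forces $F_m(y^{(j)})\leq F_m(y^*)$ for some $j$.
They then apply Cram\'er's theorem at each point.
In the proof of their Lemma A.1, however, a tolerance determines the cover and is afterwards chosen again in terms of a point of that cover.
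This step is circular; see also Remark~\ref{rem:slack}.

\paragraph{Uniform net and concentration.}
One shows that $F$ is continuous, deduces that $\Delta:=\min_{A_\epsilon}F-F(y^*)$ is positive, and takes a net whose mesh is a fraction of $\Delta$.
A tail bound such as that of \citet{hoeffding1963} is then applied at the net points.
Net arguments of this kind are standard for sample average approximation~\citep{shapiro2008}.

\paragraph{Continuity of the median map.}
One proves that the set of medians depends upper semicontinuously on the underlying measure and transfers Sanov's theorem through this map.
Large deviation results for Fr\'echet means are obtained from such continuity in \citet{evans2020} and \citet{jaffe2024}.

\paragraph{Local neighborhoods.}
Following \citet{wald1949}, one chooses for each $y\neq y^*$ a neighborhood $U$ for which $\sup_{z\in U}Z_z(y_1)$ has negative mean.
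One then chooses an exponential parameter for this envelope, applies the bound of \citet{chernoff1952}, and passes to a finite subcover.
To our recollection, this way of obtaining exponential consistency goes back to \citet{bahadur1960}.
It is the most elementary route that we know and the closest to ours.

\section{Proposed Argument}
\label{sec:method}

This section introduces the function on which the proof rests and then states the results.

\subsection{Coupling the Radius with the Exponential Parameter}

For $y\in\Y$ and $t\geq0$, define
\begin{align}
    \label{eq:rho}
    \rho_y(t) := \E\bigl[\exp\{t(Z_y(y_1)+t)\}\bigr] = e^{t^2}M_y(t).
\end{align}
The inner $t$ is the radius of a ball about $y$, and the outer $t$ is the exponential parameter.
We will see that $\hat y$ falls in this ball with probability at most $\rho_y(t)^m$.
The factor $e^{t^2}$ is the entire price of replacing $\hat y$ with $y$, and it does not affect the slope of $\rho_y$ at zero.
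That slope is $F(y^*)-F(y)$, so no separate step is needed to balance the radius against the suboptimality of $y$.

\subsection{Theoretical Analysis}

We keep only the first of the two assumptions in \citet{tomo2025}.

\begin{assumption}[Unique population median]
\label{assump:unique}
$F(y)>F(y^*)$ for every $y\neq y^*$.
\end{assumption}

\begin{theorem}[Exponential consistency]
\label{thm:main}
Under Assumption~\ref{assump:unique}, for every $\epsilon>0$ there are $K>0$ and $\eta>0$ such that
\begin{align*}
    \Pr\bigl(d(\hat y,y^*)\geq\epsilon\bigr)\leq K\exp(-m\eta)
    \qquad\text{for all } m\geq1.
\end{align*}
\end{theorem}

Theorem~\ref{thm:main} contains Theorem 3.1 of \citet{tomo2025}, which asserts the bound for sufficiently large $m$ and also assumes that $M_y$ is finite.
As noted above, this second assumption always holds.

\begin{remark}
\label{rem:slack}
The inner $t$ in \eqref{eq:rho} supplies the slack that is missing from the original covering step.
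Fix finitely many points $y^{(j)}\in A_\epsilon$, and suppose that some other point $x$ satisfies $d(x,y^*)=\epsilon$.
Consider a sample of $k$ copies of $y^*$ and $k+1$ copies of $x$.
Then $mF_m(y)\geq k\epsilon+d(y,x)$ for all $y$, and $mF_m(x)=k\epsilon$, so $\hat y=x\in A_\epsilon$.
Nevertheless, for large $k$ and every $j$,
\begin{align*}
    mF_m(y^{(j)})\geq k\epsilon+(k+1)\,d(y^{(j)},x)>(k+1)\epsilon=mF_m(y^*).
\end{align*}
Thus, without slack, a fixed finite set need not detect every sample with $\hat y\in A_\epsilon$.
\end{remark}

The original paper works with $(\Y,d)$ as a compact metric space, although compactness is not among its numbered assumptions.
Its Frobenius metric has this property, since the distance matrices form a continuous image of the compact set of normalized configurations.
The next proposition shows that the metric axioms alone would not suffice.
It is not used in the proof of Theorem~\ref{thm:main}.

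\begin{proposition}[Failure without compactness]
\label{prop:compact}
On every infinite set, there are a bounded metric and a probability measure satisfying Assumption~\ref{assump:unique} such that, for every $m\geq 1$, almost surely $F_m$ has a minimizer and every minimizer satisfies $d(\hat y,y^*)\geq1$.
\end{proposition}

\section{Discussion}
\label{sec:discussion}

In this study, we derived the exponential consistency of MCE from one inequality with one free parameter.
Table~\ref{tab:compare} lists what each route requires.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{lll}
\toprule
Route & Preparatory work & Probabilistic tool \\
\midrule
Original proof & Covering lemma; positivity of the rate function & Cram\'er's theorem \\
Uniform net & Continuity of $F$; uniform gap; choice of mesh & Hoeffding's inequality \\
Median map & Semicontinuity of the median in the measure & Sanov's theorem \\
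Local neighborhoods & Choice of neighborhood, then of exponential parameter & Markov's inequality \\
This study & Choice of $t$ & Markov's inequality \\
\bottomrule
\end{tabular}
\caption{Ingredients of the proofs. Every route also uses compactness.}
\label{tab:compare}
\end{table}

Compared with the first three routes, our proof dispenses with both the preparatory result and the cited tail estimate.
Compared with the fourth, the gain is modest: the envelope disappears, and two successive choices become one.
The finite subcover is Wald's idea, the exponential Markov bound is Chernoff's, and exponential parameters that vary with the point appear in \citet{golubev2009}.
Our own contribution is only the coupling~\eqref{eq:rho} and its use for this theorem.
We have not seen the coupling elsewhere, but it is elementary enough that it may be folklore.

As in the original theorem, the constants are not explicit.
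The prefactor $K$ counts the balls in a cover and may be very large for the embedding spaces used in practice.
The theorem therefore does not by itself determine how many runs are sufficient.

In conclusion, the exponential consistency of MCE follows from a first-order gain outweighing a second-order cost, together with compactness.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We start with the bound for a single ball.

\begin{lemma}
\label{lem:ball}
For all $y\in\Y$, $t>0$, and $m\geq1$, we have $\Pr(d(\hat y,y)<t)\leq\rho_y(t)^m$.
\end{lemma}

\begin{proof}
If $d(\hat y,y)<t$, then $d(y_i,y)\leq d(y_i,\hat y)+t$ for each $i$.
Since $\hat y$ minimizes $F_m$,
\begin{align*}
    \sum_{i=1}^m\bigl(Z_y(y_i)+t\bigr)
    \geq\sum_{i=1}^m\bigl(d(y_i,y^*)-d(y_i,\hat y)\bigr)\geq0.
\end{align*}
Hence the positive random variable $\prod_{i=1}^m\exp\{t(Z_y(y_i)+t)\}$ is at least $1$ on this event.
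Its mean is $\rho_y(t)^m$ by independence, and Markov's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $A_\epsilon$ is nonempty.
Let $y\in A_\epsilon$.
Because $Z_y$ is bounded, expanding the exponential in \eqref{eq:rho} gives
\begin{align*}
    \rho_y(t)=1-t\bigl(F(y)-F(y^*)\bigr)+O(t^2)
    \qquad (t\downarrow0).
\end{align*}
By Assumption~\ref{assump:unique}, there is therefore $t_y>0$ with $0<\rho_y(t_y)<1$.
The open balls with centers $y\in A_\epsilon$ and radii $t_y$ cover the compact set $A_\epsilon$, so finitely many of them do.
Let $C$ be the set of their centers; it depends on neither $m$ nor the sample.
By Lemma~\ref{lem:ball},
\begin{align*}
    \Pr(\hat y\in A_\epsilon)\leq\sum_{y\in C}\rho_y(t_y)^m\leq K\exp(-m\eta),
\end{align*}
where $K:=|C|$ and $\eta:=-\log\max_{y\in C}\rho_y(t_y)>0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:compact}}
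\label{app:compact}

\begin{proof}
Choose distinct points $y^*,a_1,a_2,\ldots,b_1,b_2,\ldots$.
Put $q:=4/5$ and $\mu(\{a_k\}):=q^{k-1}/5$.
Define a symmetric function $d$, vanishing on the diagonal, by
\begin{align*}
    d(a_k,y^*):=\frac32,
    \qquad
    d(a_k,b_l):=\frac32-\frac{q^l}{4}\quad(k\leq l),
\end{align*}
and $d:=2$ for all other pairs of distinct points.
All nonzero values lie in $[1,2]$, so $d$ is a metric.
We have $F(y^*)=3/2$, $F(a_k)\geq8/5$, and
\begin{align*}
    F(b_l)=(1-q^l)\Bigl(\frac32-\frac{q^l}{4}\Bigr)+2q^l
    =\frac32+\frac{q^l+q^{2l}}{4}>\frac32,
\end{align*}
while $F=2$ elsewhere.
Thus Assumption~\ref{assump:unique} holds.

Almost surely the sample consists of points $a_k$; let $L$ be the largest index that occurs.
Then
\begin{align*}
    F_m(b_L)=\frac32-\frac{q^L}{4}<\frac32=F_m(y^*).
\end{align*}
Outside the finite set $\{a_1,\ldots,a_L,b_1,\ldots,b_L\}$, we have $F_m>F_m(b_L)$.
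Hence a minimizer exists.
Every minimizer differs from $y^*$ and so lies at distance at least $1$ from it.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bahadur(1960)]{bahadur1960}
Bahadur, R.~R. (1960).
On the asymptotic efficiency of tests and estimates.
\emph{Sankhy\=a}, 22:229--252.

\bibitem[Chernoff(1952)]{chernoff1952}
Chernoff, H. (1952).
A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations.
\emph{Annals of Mathematical Statistics}, 23:493--507.

\bibitem[Evans and Jaffe(2020)]{evans2020}
Evans, S.~N. and Jaffe, A.~Q. (2020).
Strong laws of large numbers for Fr\'echet means.
arXiv:2012.12859.

\bibitem[Golubev and Spokoiny(2009)]{golubev2009}
Golubev, Y. and Spokoiny, V. (2009).
Exponential bounds for minimum contrast estimators.
arXiv:0901.0655.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
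\emph{Journal of the American Statistical Association}, 58:13--30.

\bibitem[Jaffe(2024)]{jaffe2024}
Jaffe, A.~Q. (2024).
Fr\'echet means in infinite dimensions.
arXiv:2410.17214.

\bibitem[Kaniovski et~al.(1995)]{kaniovski1995}
Kaniovski, Y.~M., King, A.~J., and Wets, R.~J.-B. (1995).
Probabilistic bounds (via large deviations) for the solutions of stochastic programming problems.
\emph{Annals of Operations Research}, 56:189--208.

\bibitem[Shapiro and Xu(2008)]{shapiro2008}
Shapiro, A. and Xu, H. (2008).
Stochastic mathematical programs with equilibrium constraints, modelling and sample average approximation.
\emph{Optimization}, 57:395--418.

\bibitem[Sverdrup-Thygeson(1981)]{sverdrup1981}
Sverdrup-Thygeson, H. (1981).
Strong law of large numbers for measures of central tendency and dispersion of random variables in compact metric spaces.
\emph{Annals of Statistics}, 9:141--145.

\bibitem[Tomo and Yoneoka(2025)]{tomo2025}
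Tomo, Y. and Yoneoka, D. (2025).
Median consensus embedding for dimensionality reduction.
arXiv:2503.08103.

\bibitem[Wald(1949)]{wald1949}
Wald, A. (1949).
Note on the consistency of the maximum likelihood estimate.
\emph{Annals of Mathematical Statistics}, 20:595--601.

\end{thebibliography}

\end{document}
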